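# Abstain Rarely, Err Rarely: Optimal Abstention When Strategic Agents Anticipate Review

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a classifier abstains, the case usually goes to a human reviewer, and a strategic agent knows this. We study the abstention game of Alkarmi, Huang and Liu when the principal may abstain at random and the reviewer approves qualified agents more often than unqualified ones, by a margin $\Delta>0$. Manipulation then becomes a source of information. For every distribution on $\mathbb R^d$ and every cost $\gamma\|z-x\|^p$, the principal can attain loss $O(\ln d/d)$, even if the features are independent of the label. For $p>1$ and overlapping classes we find the optimal loss, including its leading constant. It is $(1+o(1))\,cp\Pr(y=1)\ln d/(\Delta d)$, where $c$ is the abstention cost, whatever the norm and the Bayes error. For quadratic costs we also prove a sharp law in each dimension: manipulation multiplies the effect of a review by up to $d+1$. Finally, we give tight rates for agents with private costs and for agents who are unsure of their labels.

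## 1 Introduction

Classifiers that screen applications or software submissions seldom work alone. They settle most cases and pass the rest to a person. Review is expensive, so the designer wants to know how few cases can be passed on while keeping mistakes rare. The people being screened care about review as well. A qualified applicant has little to fear from it, while an unqualified one has much to lose.

Strategic classification models applicants who alter their features at a cost in response to a published rule [10]. Such responses can lower the best attainable accuracy even when all classifiers are allowed [19], and randomized rules can outperform deterministic ones [2]. Audits have been added to these models to discourage misreporting [4, 5, 7].

A separate literature studies abstention with honest agents. Chow's rule [3] abstains where the label is most uncertain. Later work describes the trade-off between error and abstention [6] and accounts for the expert who receives the case [11]. When labels are noisy, error and abstention cannot both be small.

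Alkarmi, Huang and Liu [1] brought the two subjects together. They showed that optimal abstention never hurts the principal and can deter manipulation, and they solved a one-dimensional example with threshold rules. Higher dimensions were left open. Their principal pays for manual inspection, but their agent treats abstention as rejection. We keep their principal's objective, let the agent anticipate the inspection, and optimize over all randomized classifiers and abstention functions.

The economic idea that we start from is known. An entry fee followed by a test makes applicants sort themselves [9], an ordeal can replace the fee [14], and money burning can be combined with costly verification [15]. In those models the principal sets the price of applying. Our principal cannot do so, because the price of a report depends on true features that it never sees. The question is how precisely a classifier can imitate a price. To our knowledge, this question and its dependence on dimension have not been studied. We find the following.

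1. **Manipulation and abstention together remove the Bayes error.** For every distribution, both error and abstention can be made to vanish as $d$ grows. Without manipulation, without an informative reviewer, or without random abstention, the loss is at least a constant fraction of Chow's (Proposition 3.2, Theorem 3.3).
2. **The trade-off has a universal form.** For $p>1$ and overlapping classes, error $e^{-n}$ with $1\ll n\le\ln d$ requires reviewing a fraction $(1+o(1))\,pn/(\Delta d)$ of the qualified agents, and this suffices. This determines the optimal loss (Theorem 3.5, Corollary 3.6).
3. **Under quadratic cost, one review can do the work of $d+1$.** The constant is exact in every dimension and gives a strategic counterpart of Chow's threshold (Theorem 4.1, Corollary 4.2).
4. **The effect degrades gradually.** We obtain tight rates when costs are private and when agents know only the probability that they are qualified (Theorems 5.2 and 5.3).

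Section 2 sets up the game, and Section 3 finds the optimal loss. Section 4 treats quadratic costs in fixed dimension. Section 5 varies the assumptions, and Section 6 concludes. Longer proofs are in the appendix.

## 2 Problem Formulation

An agent has features $x\in\mathbb R^d$ and a label $y\in\{0,1\}$, drawn from $\mathcal D$, and knows both. We call it *qualified* if $y=1$. Let $\pi_y\in(0,1)$ be the probability of label $y$, and let $\eta(x)=\Pr(y=1\mid x)$. We write $P_y$ and $\mathbb E_y$ for the law of $x$ and the expectation given $y$.

The principal commits to a *policy*, consisting of a classifier $f$ and an abstention function $r$, both Borel maps $\mathbb R^d\to[0,1]$. On a report $z$, it abstains with probability $b(z)=1-r(z)$, approves with probability $a(z)=f(z)r(z)$, and otherwise rejects. After an abstention, a reviewer approves the agent with probability $\alpha_y$. The reviewer's *edge* is $\Delta=\alpha_1-\alpha_0\ge0$.

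The agent chooses $z\in\mathbb R^d$ to maximize
$$U(z\mid x,y)=v_y(z)-\gamma\|z-x\|^p,\qquad v_y(z)=a(z)+\alpha_y b(z).\tag{1}$$
Here $\|\cdot\|$ is any norm, $p\ge1$ and $\gamma>0$. We put $K=\gamma^{-1/p}$. There are no fees or fines, and both labels face the same cost. The game of [1] has $\alpha_0=\alpha_1=0$ and $\{0,1\}$-valued $f$ and $r$.

Let $z_y(x)$ be a best response. The principal's error and abstention rates are
$$\mathrm{Err}=\pi_1\mathbb E_1[1-a(z_1)-b(z_1)]+\pi_0\mathbb E_0[a(z_0)],\qquad \mathrm{Abs}=\sum_y\pi_y\mathbb E_y[b(z_y)].$$
As in [1] with zero-one loss, it minimizes
$$L=\mathrm{Err}+c\cdot\mathrm{Abs},\tag{2}$$
where $c\in(0,1]$ is the full cost of an abstained case. We consider all policies that admit Borel best responses and write $L^*$ for the infimum of $L$. Apart from Proposition 3.2, all our bounds hold however ties are broken.

If agents cannot manipulate, the optimal loss is Chow's loss,
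$$L_{\rm Chow}=\mathbb E\min\{\eta(x),\,1-\eta(x),\,c\}.$$

## 3 Optimal Abstention with a Reviewer

### 3.1 Agent's Best Response

At a best response, denote the agent's utility, approval probability and review probability by
$$u_y(x)=U(z_y(x)\mid x,y),\qquad V_y(x)=v_y(z_y(x)),\qquad b_y(x)=b(z_y(x)).$$
The class averages are $A_y=\mathbb E_yV_y$ and $\rho_y=\mathbb E_yb_y$.

**Lemma 3.1.** *For every policy and every $x$, we have $0\le u_y\le V_y\le 1$ and $\gamma\|z_y-x\|^p\le V_y$, and*
$$\Delta b_0\le u_1-u_0\le\Delta b_1.\tag{3}$$
*Moreover,*
$$\pi_1(1-A_1)+\pi_0A_0\le \mathrm{Err}+\mathrm{Abs}.\tag{4}$$

*Proof.* Reporting $x$ gives nonnegative utility, which yields the first claims. Since $v_1-v_0=\Delta b$ and each label can copy the other's report, (3) holds. Finally, (4) follows from $1-v_1\le(1-a-b)+b$ and $v_0\le a+b$. ∎

Both of our departures from [1] are needed for the loss to vanish.

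**Proposition 3.2.** *Suppose ties are broken by an order on reports that does not depend on the label. If $\Delta=0$, every policy has $L\ge L_{\rm Chow}$. For any $\Delta$, every policy with $\{0,1\}$-valued $r$ has $L\ge cL_{\rm Chow}$.*

*Proof.* If $z_0(x)=z_1(x)$, the loss given $x$ is a convex combination of $\eta$, $1-\eta$ and $c$. This is always the case when $\Delta=0$.

Now let $r$ be $\{0,1\}$-valued. If $b_1(x)=1$, the loss given $x$ is at least $c\eta(x)$. If $b_1(x)=0$, then $u_0(x)=u_1(x)$ by (3). The best responses of label 0 then form a subset of those of label 1, and this subset contains $z_1(x)$. Hence $z_0(x)=z_1(x)$. ∎

### 3.2 Principal's Loss and the Advantage of Random Abstention

From now on, $\Delta>0$. A *gate policy* is given by a locally finite set $C\subset\mathbb R^d$ of gates and a number $\varepsilon\in(0,1]$. A report in $C$ is reviewed with probability $\varepsilon$ and otherwise approved. Every other report is rejected.

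A gate is worth $\bar v_y=1-\varepsilon(1-\alpha_y)$ to label $y$. The agent moves to the nearest gate if this costs less than $\bar v_y$, and stays if it costs more. The two values differ only by $\varepsilon\Delta$. In high dimension, however, a slightly larger budget reaches a far larger volume. We exploit this with a random covering in the tradition of Rogers [17].

**Theorem 3.3.** *Let $n\ge1$, and suppose*
$$\varepsilon:=\frac{p\,(n+\ln n)}{\Delta d}\le1 .$$
*For every $\mathcal D$ and $\gamma$, some gate policy has*
$$\mathrm{Err}\le e^{-n},\qquad \mathrm{Abs}\le\varepsilon(\pi_1+e^{-n}).$$
*Under this policy, the unqualified agents who manipulate have total mass at most $e^{-n}$.*

*Proof.* The set of reports costing at most $v$ has volume proportional to $v^{d/p}$, whatever $x$ is. Let $C$ be a homogeneous Poisson process with $n$ expected points in this set when $v=\bar v_1$.

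A qualified agent finds no gate cheaper than $\bar v_1$ with probability $e^{-n}$. Since $\bar v_0/\bar v_1\le1-\varepsilon\Delta$, an unqualified agent finds a gate costing at most $\bar v_0$ with probability at most
$$n(\bar v_0/\bar v_1)^{d/p}\le ne^{-\varepsilon\Delta d/p}=e^{-n}.$$
By Fubini's theorem, for some $C$ these two exceptional groups have total mass at most $e^{-n}$. All other qualified agents enter a gate. All other unqualified agents stay and are rejected. ∎

The law of $C$ does not depend on $\mathcal D$, and $C$ is public. So the principal obtains these bounds in expectation without any training data.

For example, take $d=1000$, $p=2$, a perfect reviewer, and balanced labels independent of the features. With $n=\ln1000$, the principal errs on at most $0.1\%$ of cases and abstains on less than $0.9\%$. With honest agents and the same abstention rate, it would err on more than $49\%$.

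For squared Euclidean cost there is also a weaker but explicit version, in which agents best respond by rounding. Let $C$ be a uniformly shifted cubic lattice, scaled so that the mean cost of the nearest gate is $(\bar v_0+\bar v_1)/2$. This cost is a sum of $d$ independent terms in $[0,3/d]$. Hoeffding's inequality bounds each exceptional probability by $\exp(-\varepsilon^2\Delta^2d/18)$, so a suitable $\varepsilon$ gives $L=O(\sqrt{\ln d/d})$.

### 3.3 The Optimal Loss: Strategic vs. Non-Strategic

A general policy has many more instruments than a gate policy. It can use the information in the features, vary the review rate, offer a continuum of lotteries, or buy off unqualified agents with a small chance of approval. We show that none of this helps to first order.

Let $d\to\infty$ with $p,c,\alpha_y,\pi_y$ fixed. The distribution, the norm and $\gamma$ may vary with $d$. A lower bound needs some label noise, since well-separated classes need no review.

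**Definition 3.4.** The classes *overlap at scale* $n=n_d\to\infty$ if the $P_y$ have densities $g_y$, and there are Borel sets $G$ with $P_1(G)\to1$ and numbers $R=e^{o(n)}$ such that
$$g_1(x)\le R\,g_0(x')\qquad\text{whenever }x\in G\text{ and }\|x'-x\|\le 2Kn/d .$$

The condition holds in the Gaussian linear setting proposed in [1]. Let $x\sim N(0,I_d)$ and $\eta(x)=\Phi(x_1)$, with the Euclidean norm and $K=o(\sqrt d)$. Then the classes overlap at every scale $n\le\ln d$ (Appendix A.3).

**Theorem 3.5.** *Let $p>1$, and suppose the classes overlap at a scale $n\le \ln d$. Then, over all policies,*
$$\inf\{\mathrm{Abs}:\ \mathrm{Err}\le e^{-n}\}=(1+o(1))\,\frac{\pi_1\,p\,n}{\Delta d}.$$

To see the idea of the lower bound, consider a qualified agent who makes a lightly reviewed report. An unqualified agent who starts a fraction $\tau$ of the way to that report saves about $p\tau$ in cost. If the saving exceeds what review takes away, this agent must be approved with substantial probability, whichever report it finally chooses. Moving all starting points in this way shrinks volume by at most a factor $(1-\tau)^d$, so such unqualified agents cannot be too rare.

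**Corollary 3.6.** *Let $p>1$, and suppose the classes overlap at scale $\ln d$. Then*
$$L^*=(1+o(1))\,\frac{c\,p\,\pi_1}{\Delta}\cdot\frac{\ln d}{d}.$$
*The upper bound holds for every distribution.*

*Proof.* For the upper bound, use Theorem 3.3 with $n=\ln d$. Any policy meeting that bound has $\mathrm{Err}\le(\ln d)^2/d$ for large $d$. Now apply Theorem 3.5 with $n=\ln d-2\ln\ln d$, and use $L\ge c\cdot\mathrm{Abs}$. ∎

The *harm* of strategic behavior in [1] is the optimal strategic loss minus the optimal non-strategic loss. Over all policies it is $L^*-L_{\rm Chow}$. In the Gaussian example it tends to $-L_{\rm Chow}<0$, the lowest value possible. The asymptotically optimal policy also departs from Chow's advice, since it abstains only on reports that come almost entirely from qualified agents.

This gain has a price. The proof of Theorem 3.5 shows that $\mathbb E_1u_1\to0$ under every policy that attains the trade-off. Qualified agents are almost always approved, but they spend nearly the whole value of approval on manipulation. This is an extreme form of the social burden studied in [13].

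## 4 Case Study: Quadratic Cost in Fixed Dimension

We now take the cost $\gamma|z-x|^2$ from the case study in [1], where $|\cdot|$ is the Euclidean norm. Suppose the features are independent of the label, so any difference in approval rates is due to review. With honest agents, $A_1-A_0=\Delta\rho_1$.

**Theorem 4.1.**

*(a) Suppose both classes have density $g$, where $\ln g$ is $M$-Lipschitz. Then every policy satisfies*
$$A_1-A_0\le(d+1+KM)\,\Delta\rho_1 .$$

*(b) For every $\mathcal D$, $\gamma$ and $\kappa>0$, there is a policy with $\rho_1>0$ and*
$$A_1-A_0\ge(d+1-\kappa)\,\Delta\rho_1 .$$
*Under this policy, the principal almost surely rejects no qualified agent and reviews no unqualified agent.*

The correction $KM$ vanishes as $\gamma\to\infty$ or as the density flattens. Thus the constant $d+1$ is exact.

**Corollary 4.2.** *In the setting of Theorem 4.1(a), let $\alpha_0=0$, $\alpha_1=1$ and $\pi_1\ge1/2$. The option to abstain strictly lowers the optimal loss if*
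$$\pi_1<\frac{d+1}{d+1+c}.$$
*It does not lower the optimal loss if $\pi_1\ge\frac{d+1+KM}{d+1+KM+c}$.*

*Proof.* Approving everyone has loss $\pi_0$. By part (a) and $\pi_1\ge\pi_0$,
$$L\ge\pi_1(1-A_1)+\pi_0A_0+c\pi_1\rho_1\ge\pi_0+\big(c\pi_1-(d+1+KM)\pi_0\big)\rho_1 .$$
This proves the second claim, and shows that $\pi_0$ is optimal without abstention. The policy of part (b) has $A_1=1$ and $\rho_0=0$. Its loss is therefore at most $\pi_0+(c\pi_1-(d+1-\kappa)\pi_0)\rho_1$, which gives the first claim for small $\kappa$. ∎

With honest agents, abstention pays exactly when $\pi_1<1-c$. The strategic range is strictly larger already for $d=1$. It also stays larger as $\gamma\to\infty$, whereas the strategic thresholds simulated in [1] return to the honest ones.

## 5 Impact of the Modeling Assumptions

### 5.1 Linear Manipulation Costs

Theorem 3.5 needs $p>1$. With linear costs, an arbitrarily small abstention rate is enough.

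**Theorem 5.1.** *Let $p=1$ and $d\ge3$.*

*(a) For every $\mathcal D$ and $\varepsilon\in(0,1)$, some policy has $\mathrm{Abs}\le\varepsilon$ and $\mathrm{Err}\le(1+\ln\ln d)/d$.*

*(b) Suppose both classes have a density $g$ with $g(x)\le e\,g(x')$ whenever $\|x-x'\|\le2K/d$. Then every policy has $\mathrm{Err}+\mathrm{Abs}\ge\min(\pi_0,\pi_1)/(63(d+1))$.*

We do not close the $\ln\ln d$ gap between these bounds.

### 5.2 Private Manipulation Costs

Let each agent pay $\|z-x\|_{\rm own}^p$ for a private norm, which may be correlated with $(x,y)$. Its *effective cost* is the number $\gamma'$ for which $\{\|\cdot\|_{\rm own}\le1\}$ and $\{\gamma'\|\cdot\|^p\le1\}$ have the same volume.

**Theorem 5.2.** *Suppose all effective costs lie in $[\gamma,e^\sigma\gamma]$, where $\sigma\in[0,1]$. Then Theorem 3.3 holds with $\varepsilon$ increased by $\sigma/\Delta$, provided it remains at most 1. For $p>1$ and large $d$, the worst case of $L^*$ over such populations is $\Theta(\sigma+\ln d/d)$.*

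So the principal needs to know only the volume that an agent can reach. Large uncertainty about individual features can be harmless. Suppose the cost is $\sum_i\gamma_i(z_i-x_i)^2$, with independent private weights $\gamma_i\in[1,2]$ of known law. Then $\gamma'$ is their geometric mean. By Hoeffding's inequality, $\sigma=O(\sqrt{\ln d/d})$ covers all but a $1/d$ fraction of agents, and the loss still vanishes. On the other hand, a private factor of constant spread that scales all weights together can keep the loss bounded away from zero.

### 5.3 Agents Who Are Unsure of Their Labels

Return to the quadratic cost of Section 4. Suppose the agent knows only $x$ and a private belief $\theta$, where $\Pr(y=1\mid x,\theta)=\theta$. It then values a review at $\alpha_0+\Delta\theta$. A classifier that saw all of the agent's information would have Bayes error
$$B=\mathbb E\min\{\theta,1-\theta\}.$$
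For $\beta\ge0$ and $C_0\ge1$, let $\mathcal M$ be the set of populations that satisfy Tsybakov's margin condition [18],
$$\Pr(|2\theta-1|\le t)\le C_0t^\beta\qquad\text{for all }t>0 .$$

**Theorem 5.3.** *For $d\ge2$, with constants depending only on $\beta,C_0,c,\Delta$,*
$$\sup_{\mathcal M}\,(L^*-B)=\Theta\big(d^{-(1+\beta)/(2+\beta)}\big).$$

The case $\beta=0$ imposes no restriction. Thus the principal can always come within $O(d^{-1/2})$ of a classifier that knows what the agent knows.

## 6 Conclusion

When agents anticipate review, abstention affects who applies as well as how doubtful cases are settled. We determined how strong this effect can be. For power costs with $p>1$, the optimal loss under overlap is asymptotic to $cp\pi_1\ln d/(\Delta d)$. For quadratic costs, a review can be amplified by the exact factor $d+1$.

The results assume commitment, exactly observed reports, and freedom to design the classifier. They also place a heavy burden on qualified agents. Open questions include the exact rate for linear costs, the effect of observation noise, and whether the optimal rate can be attained with gates that agents can find in polynomial time.

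## A Supplementaries of Section 3

### A.1 A Contraction Lemma

The following lemma adapts the no-crossing argument of optimal transport [8, 12]. Passing to finitely many reports avoids any regularity assumption on the policy or the norm.

**Lemma A.1.** *Fix a policy, a nonempty bounded Borel set $E$, and $\tau,\delta\in(0,1)$. There is a Borel map $\zeta:E\to z_1(E)$ with finitely many values such that*
$$U(\zeta(x)\mid x,1)\ge u_1(x)-\delta,\qquad\|\zeta(x)-x\|\le2K.$$
*Moreover, the map $Tx=x+\tau(\zeta(x)-x)$ satisfies*
$$\int_E\psi(Tx)\,dx\le(1-\tau)^{-d}\int_{\mathbb R^d}\psi\qquad\text{for all Borel }\psi\ge0 .$$

*Proof.* The set $\{(z_1(x),V_1(x)):x\in E\}$ is bounded, and the cost is uniformly continuous on bounded sets. A fine finite net of this set therefore gives distinct reports $w_1,\dots,w_N\in z_1(E)$ with
$$\max_jU(w_j\mid x,1)\ge u_1(x)-\delta\qquad\text{on }E.$$
Let $\zeta(x)$ be the maximizer of smallest index. Its cost is at most $1+\delta$, so $\|\zeta(x)-x\|\le2K$.

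On each cell $\{\zeta=w_j\}$, the map $T$ is a homothety of ratio $1-\tau$. It suffices to show that different cells have disjoint images.

Suppose $Tx=Tx'$, where $\zeta(x)=w_i$, $\zeta(x')=w_j$ and $i<j$. Put $s=\|x-w_i\|$ and $s'=\|x'-w_j\|$. The triangle inequality through the common image gives
$$\|x-w_j\|\le\tau s+(1-\tau)s',\qquad\|x'-w_i\|\le\tau s'+(1-\tau)s .$$
By convexity, $\|x-w_j\|^p+\|x'-w_i\|^p\le s^p+s'^p$. But $x$ weakly prefers $w_i$ to $w_j$, and $x'$ strictly prefers $w_j$ to $w_i$. Adding these two preferences gives the opposite strict inequality, a contradiction. ∎

### A.2 Proof of Theorem 3.5

Theorem 3.3 gives the upper bound. For the lower bound, it suffices to consider sequences of policies with $\mathrm{Err}\le e^{-n}$ and $\mathrm{Abs}=O(n/d)$. Fix $\kappa\in(0,1/4)$ and put $\tau=(1-\kappa)n/d$.

**Step 1: qualified agents spend almost everything.** Since $1/d\le e^{-n}$, inequality (4) gives
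$$1-A_1=O(ne^{-n}),\qquad A_0=O(ne^{-n}).\tag{5}$$
By Lemma 3.1, $u_1\le V_0+b_1$. Overlap with $x'=x$ then gives
$$\mathbb E_1u_1\le P_1(G^c)+RA_0+\rho_1\to0 .$$
Hence the set $H=\{x\in G:\ V_1(x)\ge1-\kappa,\ u_1(x)\le\kappa\}$ has $P_1(H)\to1$. Define its lightly reviewed part,
$$F=\{x\in H:\ \Delta b_1(x)\le(1-4\kappa)p\tau\}.$$
We will show that $P_1(F)\to0$.

**Step 2: light review forces false approvals.** Let $E$ be a nonempty bounded Borel subset of $F$. Apply Lemma A.1 with $\delta=\tau^2$. For $x\in E$, write
$$z=\zeta(x),\qquad x'=Tx,\qquad m=\gamma\|z-x\|^p .$$
Because $z\in z_1(F)$, we have $v_1(z)\ge1-\kappa$ and $\Delta b(z)\le(1-4\kappa)p\tau$. Also $m\ge v_1(z)-u_1(x)\ge1-2\kappa$.

An unqualified agent at $x'$ can report $z$, so
$$u_0(x')\ge v_1(z)-\Delta b(z)-(1-\tau)^pm\ge u_1(x)-\tau^2-\Delta b(z)+\big(1-(1-\tau)^p\big)m .$$
Since $u_1(x)\ge u_0(x)$, for large $d$ we obtain
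$$u_0(x')-u_0(x)\ge2\kappa p\tau-O(\tau^2)\ge\kappa p\tau.\tag{6}$$

Conversely, an unqualified agent at $x$ can report $z_0(x')$. Put $m'=\gamma\|z_0(x')-x'\|^p$, so that $m'\le V_0(x')$. As $\gamma^{1/p}\|x-x'\|\le2\tau$,
$$u_0(x')-u_0(x)\le(m'^{1/p}+2\tau)^p-m'\le2p\tau\big(V_0(x')^{1/p}+2\tau\big)^{p-1}.\tag{7}$$
Since $p>1$, (6) and (7) give $V_0(x')^{1/p}+2\tau\ge(\kappa/2)^{1/(p-1)}$. Thus, for large $d$,
$$V_0(Tx)\ge\nu\qquad\text{for all }x\in E,$$
where $\nu>0$ depends only on $\kappa$ and $p$.

**Step 3: counting the false approvals.** We have $\|Tx-x\|\le2Kn/d$. Overlap and Lemma A.1 give
$$P_1(E)\le\frac R\nu\int_EV_0(Tx)\,g_0(Tx)\,dx\le\frac R\nu(1-\tau)^{-d}A_0 .$$
The right side does not depend on $E$, so it also bounds $P_1(F)$. Since $d\tau^2\to0$, we have $(1-\tau)^{-d}=e^{(1-\kappa)n+o(1)}$. By (5),
$$P_1(F)\le e^{-\kappa n+o(n)}\to0 .$$
Therefore
$$\Delta\rho_1\ge(1-4\kappa)p\tau\,P_1(H\setminus F)=(1-o(1))(1-4\kappa)(1-\kappa)\frac{pn}{d}.$$
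Finally, $\mathrm{Abs}\ge\pi_1\rho_1$, and $\kappa$ can be taken arbitrarily small. ∎

### A.3 Overlap in the Gaussian Example

Let $\phi$ be the standard Gaussian density on $\mathbb R^d$. Then $g_1=2\phi(x)\Phi(x_1)$ and $g_0=2\phi(x)\Phi(-x_1)$. The set
$$G=\{|x|\le2\sqrt d,\ |x_1|\le n^{1/4}\}$$
has $P_1(G)\to1$. Put $s=2Kn/d=o(n/\sqrt d)$. For $x\in G$ and $|x'-x|\le s$,
$$\ln\frac{g_1(x)}{g_0(x')}\le2\sqrt d\,s+\frac{s^2}2-\ln\Phi(-n^{1/4}-s)=o(n).\qquad∎$$

## B Supplementaries of Section 4

### B.1 Proof of Theorem 4.1(a)

We use indirect utilities and integration by parts, as in multidimensional screening [16]. The function
$$u_y(x)+\gamma|x|^2=\sup_z\{v_y(z)-\gamma|z|^2+2\gamma\langle x,z\rangle\}$$
is finite and convex, and $2\gamma z_y(x)$ is a subgradient at $x$. Thus $u_y$ is Lipschitz, and almost everywhere
$$\nabla u_y=2\gamma(z_y-x),\qquad|\nabla u_y|\le2\gamma K,\qquad V_y=u_y+\frac{|\nabla u_y|^2}{4\gamma}.$$
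Put $w=u_1-u_0\ge0$. Then
$$V_1-V_0=w+\frac{2\langle\nabla u_1,\nabla w\rangle-|\nabla w|^2}{4\gamma}\le w+\frac{\langle\nabla u_1,\nabla w\rangle}{2\gamma}.\tag{8}$$

By convexity, the distributional Laplacian of $u_1$ is at least $-2\gamma d$. That is,
$$\int\langle\nabla u_1,\nabla\psi\rangle\le2\gamma d\int\psi$$
for every smooth, compactly supported $\psi\ge0$. Since $\nabla u_1$ is bounded, this extends by approximation to all nonnegative $\psi\in W^{1,1}(\mathbb R^d)$.

The function $wg$ lies in this space, because $w$ is bounded and Lipschitz and $|\nabla g|\le Mg$. Hence
$$\int g\langle\nabla u_1,\nabla w\rangle=\int\langle\nabla u_1,\nabla(wg)\rangle-\int w\langle\nabla u_1,\nabla g\rangle\le2\gamma(d+KM)\int wg .$$
Integrate (8) against $g$, and use $w\le\Delta b_1$ from (3). ∎

### B.2 Proof of Theorem 4.1(b)

Choose $h$ so that $q:=\gamma h^2=1/(2d)$. For small $t>0$, put $\varepsilon=2qt^2/\Delta$ and $\bar v_y=1-\varepsilon(1-\alpha_y)$. Then $\bar v_1-\bar v_0=2qt^2$.

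Tile $\mathbb R^d$ by a uniformly shifted grid of cubes of side $2h$. In the cube with center $o$, offer three kinds of reports:

- the center $o$, reviewed with probability $\varepsilon$ and otherwise approved;
- the outer points $o\pm th\,e_i$, approved without review with probability $\bar v_1-qt(2-t)$;
- the inner points $o\pm t^3h\,e_i$, approved without review with probability $\bar v_0+qt^6$.

Reject all other reports. These are valid probabilities for small $t$. By reflection symmetry, an agent's nearest report of each kind lies in its own cube.

Write $x=o+h\xi$ and $\omega=\|\xi\|_\infty$. For fixed $x$, the vector $\xi$ is uniform on $[-1,1]^d$. Apart from a common term $-q|\xi|^2\ge-1/2$, the best utilities of the three kinds are
$$\bar v_y,\qquad\bar v_1-2qt(1-\omega),\qquad\bar v_0+2qt^3\omega .$$
For small $t$, the center beats every rejected report.

When $0<\omega<1$, a qualified agent strictly prefers the center, and an unqualified agent never chooses it. The unqualified agent chooses an inner point if $\omega<1/(1+t)$ and an outer point if $\omega>1/(1+t)$.

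For almost every shift, therefore, $A_1=\bar v_1$, $\rho_1=\varepsilon$ and $\rho_0=0$. The average of $A_1-A_0$ over shifts is
$$(1+t)^{-d}(2qt^2-qt^6)+\big(1-(1+t)^{-d}\big)\,qt(2-t)=2qt^2\big(d+1+O(t)\big).$$
Since $2qt^2=\Delta\rho_1$, a small $t$ and a suitable shift prove the claim. ∎

## C Supplementaries of Section 5

### C.1 Proof of Theorem 5.1

**(a)** Use Poisson gates as in Theorem 3.3, with $n=\ln d$ and the given $\varepsilon$. Almost surely, the gates carry no population mass. Let $\varphi(z)=\gamma\operatorname{dist}(z,C)$ and $\varepsilon'=\varepsilon\Delta/2$. Modify the policy by approving each report $z\notin C$, without review, with probability
$$a(z)=(1-\varepsilon')(\bar v_1-\varphi(z))_+ .$$
This function is $(1-\varepsilon')\gamma$-Lipschitz, so staying is strictly best among reports outside $C$.

A qualified agent with $\varphi(x)<\bar v_1$ strictly prefers a gate. An unqualified agent strictly prefers to stay, because
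$$a(x)\ge\bar v_1-\varphi(x)-\varepsilon'>\bar v_0-\varphi(x).$$
Averaged over $C$, the error on a qualified agent is thus at most $e^{-n}=1/d$. The error on an unqualified agent is at most
$$\mathbb E(\bar v_1-\varphi(x))_+\le\int_0^1\min\{1,ns^d\}\,ds\le1-n^{-1/d}+\frac1{d+1}\le\frac{1+\ln n}{d}.$$
Some $C$ does at least as well as the average, and $\mathrm{Abs}\le\varepsilon$ always holds.

**(b)** Put $\omega=(\mathrm{Err}+\mathrm{Abs})/\min(\pi_0,\pi_1)$. By Lemma 3.1,
$$1-A_1\le\omega,\qquad\int u_1g\le\mathbb E_0[a(z_0)]+\rho_0+\rho_1\le\omega .$$
By Markov's inequality, the set $F=\{V_1\ge1/2,\ u_1\le1/4\}$ has mass at least $1-6\omega$.

Apply Lemma A.1 to a bounded Borel set $E\subset F$, with $\tau=1/(d+1)$ and $\delta=\tau/8$. The report $\zeta(x)$ costs at least $1/4$ from $x$, so
$$u_1(Tx)\ge u_1(x)-\delta+\tau/4\ge\tau/8 .$$
Using $(1-\tau)^{-d}\le e$, we obtain
$$\int_Eg\le\frac{8e}{\tau}\int_Eu_1(Tx)\,g(Tx)\,dx\le8e^2(d+1)\,\omega .$$
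Exhausting $F$ gives $1-6\omega\le8e^2(d+1)\omega$. Hence $\omega\ge1/(63(d+1))$. ∎

### C.2 Proof of Theorem 5.2

**Upper bound.** The reports costing an agent at most $v$ have volume proportional to $(v/\gamma')^{d/p}$. Choose the Poisson intensity so that a qualified agent with $\gamma'=e^\sigma\gamma$ expects $n$ affordable gates. Every qualified agent then expects at least $n$. Every unqualified agent expects at most
$$n\big(e^\sigma(1-\varepsilon\Delta)\big)^{d/p}\le ne^{(\sigma-\varepsilon\Delta)d/p}=e^{-n}.$$
The rest of the proof of Theorem 3.3 is unchanged. Taking $n=\ln d$ gives $L^*=O(\sigma+\ln d/d)$. If this choice makes $\varepsilon>1$, the same bound follows from $L^*\le1$.

**Lower bound.** Let both classes have density proportional to $e^{-\|x\|/K}$. With equal costs, Corollary 3.6 gives $L^*=\Omega(\ln d/d)$.

Now give unqualified agents the cost $\gamma\|\cdot\|^p$ and qualified agents the cost $e^\sigma\gamma\|\cdot\|^p$. Let $m_y=V_y-u_y$ be the cost paid. Each label can copy the other, so
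$$u_0\ge u_1-\Delta b_1+(1-e^{-\sigma})m_1,\qquad u_1\ge u_0-(e^\sigma-1)m_0 .$$
Adding gives $\Delta b_1\ge(1-e^{-\sigma})(m_1-e^\sigma m_0)$. The first inequality also gives $m_1\ge V_1-V_0-\Delta b_1$. Since $m_0\le V_0$ and $1+e^\sigma\le4$,
$$2\Delta\rho_1\ge(1-e^{-\sigma})(A_1-4A_0).$$
If $A_1-4A_0\ge1/2$, then $\rho_1\ge\sigma/8$. Otherwise, (4) gives $\mathrm{Err}+\mathrm{Abs}\ge\min(\pi_0,\pi_1)/8$. In both cases $L=\Omega(\sigma)$. The worse of the two populations gives the claim. ∎

### C.3 Proof of Theorem 5.3

**Upper bound.** Take $\varepsilon=d^{-(1+\beta)/(2+\beta)}$ and $n=\varepsilon\Delta d/4$. A gate is worth $\bar v(\theta)=1-\varepsilon(1-\alpha_0-\Delta\theta)$. Choose the Poisson intensity so that an agent with belief $\theta$ expects
$$\Lambda(\theta)=\big(\bar v(\theta)/\bar v(1/2)\big)^{d/2}$$
affordable gates. Put $t=|2\theta-1|$.

If $\theta<1/2$, the agent enters a gate with probability at most $\Lambda\le(1-\varepsilon\Delta t/2)^{d/2}\le e^{-nt}$. If $\theta>1/2$, Bernoulli's inequality gives $\Lambda\ge1+nt$. The agent then stays with probability $e^{-\Lambda}\le e^{-nt}$.

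The conditional loss is $\theta$ if the agent stays, and at most $1-\theta+c\varepsilon$ if it enters. Averaging over the gates gives
$$L^*-B\le c\varepsilon+\mathbb E[te^{-nt}]\le c\varepsilon+C_0\sum_{k\ge0}e^{-k}\Big(\frac{k+1}{n}\Big)^{1+\beta}.$$
Both terms are $O(d^{-(1+\beta)/(2+\beta)})$.

**Lower bound.** Put $t=(d+2)^{-1/(2+\beta)}$ and $\mu=ct^\beta/4$. Let $\theta$ take each of the values $\theta_\pm=(1\pm t)/2$ with probability $\mu/2$, and the value 1 otherwise. Let $x$ be independent of $(\theta,y)$, with density proportional to $e^{-|x|/K}$. This population lies in $\mathcal M$ and has $KM=1$.

Fix a policy. Let $a_\pm$ be the average probability that the principal itself approves type $\theta_\pm$. Let $\rho_\pm$ and $\rho$ be the review rates of types $\theta_\pm$ and 1.

Inequality (3) and Theorem 4.1(a) apply to any two types, with $\Delta$ replaced by the difference in their values of review. The first gives $\rho_-\le\rho_+\le\rho$. Reviewer approvals therefore favor $\theta_+$, so the second gives
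$$a_+-a_-\le(d+2)\Delta t\rho_+\le(d+2)t\rho .$$

The conditional loss of type $\theta$ is $(1-\theta)a+\theta(1-a-b)+cb$. Its average excess over $\min\{\theta,1-\theta\}$ is at least $t(1-a_+)-\rho$ for $\theta_+$, at least $ta_--\rho$ for $\theta_-$, and at least $c\rho$ for $\theta=1$. Hence
$$L-B\ge\frac{\mu t}2+\rho\Big(c(1-\mu)-\mu-\frac{\mu t^2(d+2)}2\Big).$$
The bracket is at least $3c/4-c/4-c/8>0$. We conclude that
$$L-B\ge\frac{\mu t}{2}=\frac c8\,(d+2)^{-(1+\beta)/(2+\beta)}.\qquad∎$$
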